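\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\G}{\mathcal{G}}

\title{On D-Optimal Saturated Designs With $F_1$-Two-Factor Interactions: Two Extra Main Effects, And Bounds For Any Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saturated two-level designs for the mean, $k+n$ main effects and the interactions of one factor with $k-1$ others. These designs have $\nu=2k+n$ runs. For $n=0$ and $n=1$, Domagni, Hedayat and Sinha expressed the largest determinant through the maximal determinants of unrestricted $\pm1$ matrices. We do so for $n=2$, and we give an upper bound and a construction for every larger $n$. For fixed $n\equiv4\pmod 8$, $n\ge12$, and $k\to\infty$ through multiples of $4$, we find the exact fraction of Hadamard's bound that can be reached. It is an upper limit when Hadamard matrices of orders $n$ and $n/2\pm2$ exist, and a limit under the Hadamard conjecture. Under that conjecture the fraction tends to $1$ as $n\to\infty$ with $4\mid\nu$, uniformly in $k$. For odd $n$ we prove an unconditional bound, which is asymptotically smaller than Barba's when $2k/\nu$ tends to a limit above $1/3$.
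\end{abstract}

\section{Introduction}

A two-level factorial design is saturated if all the parameters of interest are estimable and there are exactly as many runs as parameters. Its design matrix $D$ is then a non-singular \emph{sign matrix}, that is, a matrix with entries $\pm1$. The design is d-optimal if $|\det D|$ is as large as the model allows. Since an interaction column is the entrywise product of two main effect columns, the optimum depends on which interactions are included. Hedayat and Pesotan \cite{HP1,HP2} studied designs for main effects and selected two-factor interactions. Tang and Zhou \cite{TZ} studied the existence of orthogonal arrays for such models.

Domagni, Hedayat and Sinha \cite{DHS} introduced the set $\G_n(k,1)$ of saturated design matrices for the mean $F_0$, the main effects $F_1,\dots,F_k$, the interactions $F_{12},\dots,F_{1k}$, and $n$ extra main effects $F^e_1,\dots,F^e_n$. These matrices have order $\nu=2k+n$. Let $\Delta(k,n)$ be the maximum of $|\det D|$ on $\G_n(k,1)$, and let $\Theta_m$ be its maximum on all sign matrices of order $m$. They proved
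\[
\Delta(k,0)=2^k\Theta_k^2,\qquad \Delta(k,1)=2^k\Theta_k\Theta_{k+1}.
\]
They also treated $n=2k$ when a Hadamard matrix of order $k$ exists, and they left the other cases open. Put $R(k,n)=\Delta(k,n)/\nu^{\nu/2}$. Our results fall into three parts.

\begin{enumerate}
\item For every $k$ we prove $\Delta(k,2)=2^k\max\{\Theta_k\Theta_{k+2},\,2\Theta_{k+1}^2\}$ (Theorem \ref{two}).

\item For all $k$ and all $n\ge2$ we give an upper bound and a construction that depend on the frequencies of the two levels of $F_1$ (Theorem \ref{general}). Our main result, Theorem \ref{main}, applies them to $\nu\equiv4\pmod8$, where no orthogonal design exists once $k\ge3$. Fix $n\equiv4\pmod8$ with $n\ge12$, and suppose that Hadamard matrices of orders $n$ and $n/2\pm2$ exist, as they do for $n\le660$. Then
\[
\limsup_{k\to\infty,\ 4\mid k}R(k,n)=\frac{n^{n/2}}{(n+4)^{(n+4)/4}\,(n-4)^{(n-4)/4}} .
\]
Under the Hadamard conjecture this upper limit is a limit, and for large $k$ the two frequencies of $F_1$ differ by exactly $4$ in every d-optimal design. Under the same conjecture, $R(k,n)\to1$ as $n\to\infty$ with $4\mid\nu$, uniformly in $k$.

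\item For odd $n$ and $k\ge2$ we prove a further upper bound (Theorem \ref{odd}). If $\nu\to\infty$ and $2k/\nu$ tends to a limit above $1/3$, it is smaller than Barba's bound by a constant factor.
\end{enumerate}

Our approach is to split the runs according to the level of $F_1$, as in \cite{DHS}. The upper bound suggests that each part should be divided into groups of runs on which the extra factors are constant up to sign. Most of the work consists in building nearly orthogonal matrices with such groups.

We recall what we need about the maximal determinant problem; see the survey \cite{BEHO}. Hadamard's bound is $\Theta_m\le m^{m/2}$. If it is attained, we call $m$ a \emph{Hadamard order} and write $H_m$ for a Hadamard matrix whose first row and column consist of ones. The Hadamard conjecture says that every positive multiple of $4$ is a Hadamard order. It holds for all orders below $668$ \cite{KT}. For odd $m$, Barba \cite{Barba} proved $\Theta_m^2\le(2m-1)(m-1)^{m-1}$. By Brouwer's construction \cite{Brouwer}, equality holds for $m=2s^2+2s+1$ with $s$ an odd prime power. For $m\equiv2\pmod4$, Ehlich \cite{Ehlich} and Wojtas \cite{Wojtas} proved $\Theta_m\le(2m-2)(m-2)^{m/2-1}$. Both bounds come from the following inequality \cite[Theorem 8]{BEHO}. If $G$ is positive definite of order $r$, with diagonal entries $x$ and off-diagonal entries of absolute value at least $y>0$, then
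\begin{equation}\label{woj}
\det G\le (x-y)^{r-1}(x-y+ry).
\end{equation}

\section{Construction of d-optimal saturated designs in $\G_2(k,1)$}

\subsection{Preliminaries}

In this subsection $k\ge1$ and $n\ge0$ are arbitrary. Order the parameters as $F_1,\dots,F_k$, $F_0,F_{12},\dots,F_{1k}$, $F_1^e,\dots,F_n^e$. List first the $p$ runs with $F_1=+1$ and then the $q$ runs with $F_1=-1$. The candidate design matrices are exactly the matrices
\begin{equation}\label{form}
D=\begin{bmatrix}M&M&A\\-N&N&B\end{bmatrix},
\end{equation}
where $M,N,A,B$ are sign matrices of sizes $p\times k$, $q\times k$, $p\times n$, $q\times n$, and the first columns of $M$ and $N$ consist of ones. Column operations give
\begin{equation}\label{X}
|\det D|=2^k|\det X|,\qquad X=\begin{bmatrix}M&0&A\\0&N&B\end{bmatrix}.
\end{equation}
If $D$ is non-singular, then $M$ and $N$ have rank $k$, so $p,q\ge k$.

\begin{defn}
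We use the following notation.
\begin{enumerate}
\item For $D\in\G_n(k,1)$ put $a=p-k$, $b=q-k$ and $d=|p-q|$. Thus $a+b=n$, and $F_1$ is balanced when $d=0$.
\item For a square matrix $W$ of order $m$ put $\eta(W)=|\det W|/m^{m/2}$.
\item A matrix is \emph{ternary} if its entries lie in $\{-1,0,1\}$. The Frobenius norm is $\|\cdot\|$, and $J$ is a matrix of ones.
\end{enumerate}
\end{defn}

\begin{remark}\label{basic}
Three observations will be used repeatedly.
\begin{enumerate}
\item For lower bounds we may take arbitrary ternary $M,N,A,B$ in $X$. Since $\det X$ is affine in each entry, their zeros can be replaced by signs, one at a time, without decreasing $|\det X|$. Negating rows then normalizes the first columns of $M$ and $N$.
\item Interchanging $(M,A)$ and $(N,B)$ does not change $|\det X|$.
\item We have $\Delta(k,n+2)\ge\Delta(k+1,n)$. Indeed, the columns of $F_{k+1}$ and $F_{1,k+1}$ can be assigned to two new extra factors.
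\end{enumerate}
\end{remark}

\begin{remark}\label{double}
Let $n$ be even and $h=\nu/2$. Remark \ref{basic}(3) and the formula for $\Delta(h,0)$ give $\Delta(k,n)\ge2^h\Theta_h^2$. This is the classical doubling construction (see \cite{BEHO}). It attains Hadamard's bound if $h$ is a Hadamard order, and the Ehlich--Wojtas bound if $h$ is odd and $\Theta_h$ attains Barba's bound. In both cases it is d-optimal.
\end{remark}

\subsection{The maximal determinant in $\G_2(k,1)$}

For $n\le1$ the value of $d$ is forced. For $n=2$ there are two possibilities.

\begin{theorem}\label{two}
For every $k\ge1$,
\[
\Delta(k,2)=2^k\max\{\Theta_k\Theta_{k+2},\ 2\Theta_{k+1}^2\}.
\]
The first term gives the maximum for $d=2$ and the second gives the maximum for $d=0$.
\end{theorem}

\begin{proof}
If $d=2$, we may assume that $N$ is square. Then $|\det X|=|\det N|\,|\det[M\ A]|$. The two matrices are chosen independently, so the maximum is $\Theta_k\Theta_{k+2}$.

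If $d=0$, write $A=[u_1\ u_2]$ and $B=[v_1\ v_2]$, and expand $\det X$ along its first $k+1$ rows. In a non-zero term, the upper minor contains all the columns of $M$ and the lower minor contains all those of $N$. Hence
\[
|\det X|=\big|\det[M\ u_1]\det[N\ v_2]-\det[M\ u_2]\det[N\ v_1]\big|\le2\Theta_{k+1}^2 .
\]
Equality holds if $|\det[M\ u]|=\Theta_{k+1}$, $N=M$, $A=[u\ \ u]$ and $B=[-u\ \ u]$.
\end{proof}

Both terms are needed. For $k=3$ they are $192$ and $512$. For $k=10$ the known values $\Theta_{10}=9\cdot2^{13}$, $\Theta_{11}=5\cdot2^{16}$ and $\Theta_{12}=12^6$ give $6561\cdot2^{25}$ and $6400\cdot2^{25}$. So in every d-optimal design in $\G_2(10,1)$ the levels of $F_1$ occur $12$ and $10$ times.

\subsection{Algorithm for the construction of a d-optimal element of $\G_2(k,1)$}

Each matrix of maximal determinant below is taken with a first column of ones.
\begin{itemize}
\item \textbf{Step 1}: If $2\Theta_{k+1}^2\ge\Theta_k\Theta_{k+2}$, take $[M\ u]$ of order $k+1$ with maximal determinant. Put $N=M$, $A=[u\ \ u]$ and $B=[-u\ \ u]$.
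\item \textbf{Step 2}: Otherwise take $[M\ A]$ of order $k+2$ and $N$ of order $k$, both with maximal determinant, and any $k\times2$ sign matrix $B$.
\item \textbf{Step 3}: Form the matrix \eqref{form}.
\end{itemize}

\section{Bounds and constructions for saturated designs in $\G_n(k,1)$}

\subsection{Arbitrary $k$ and $n$}

For $x>0$ and $0\le d\le x$ put
\[
c_d(x)=\frac{x^{x/2}}{(x+d)^{(x+d)/4}(x-d)^{(x-d)/4}},
\]
with $0^0=1$. Expanding the logarithm gives
\begin{equation}\label{series}
\log c_d(x)=-\sum_{j\ge1}\frac{d^{2j}}{4j(2j-1)x^{2j-1}} .
\end{equation}
So $c_d(x)$ is non-increasing in $d$, non-decreasing in $x$, and tends to $1$ as $x\to\infty$. For the parameters of a design with $n\ge1$ we have
\begin{equation}\label{ident}
\frac{4^kp^pq^qn^n}{\nu^\nu a^ab^b}=\frac{c_d(n)^2}{c_d(\nu)^2}.
\end{equation}

\begin{defn}
A \emph{selector} is a ternary matrix with at most one non-zero entry in each row. For $1\le g<m$ define
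\[
\lambda(m,g)=g^{g/2}\max\eta\big([M\ Z]\big),\qquad
\lambda^*(m,g)=g^{g}\max\eta\left(\begin{bmatrix}C&Z\\ \tilde Z^T&0\end{bmatrix}\right).
\]
Both maxima are over ternary matrices of order $m$ of the form shown, where $Z$ and $\tilde Z$ are selectors with $g$ columns.
\end{defn}

If $Z$ is a selector, then each row of $ZY$ is either zero or, up to sign, a row of $Y$.

\begin{remark}\label{sel}
Hadamard's inequality gives $\lambda(m,g)\le1$, because the squared lengths of the columns of $Z$ add up to at most $m$. Now let $g$ be a Hadamard order.
\begin{enumerate}
\item Suppose that $g$ columns of a ternary matrix $W$ of order $m$ form $ZH_g$ for some selector $Z$. Replacing them by $Z$ shows that $\lambda(m,g)\ge\eta(W)$.
\item If $v\ge2$ is a Hadamard order, then $\lambda(gv,g)=1$. Indeed, for each column $h$ of $H_v$, the matrix $H_g\otimes H_v$ contains the columns $H_g\otimes h=(I_g\otimes h)H_g$.
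\item Multiplying the last $g$ rows in the definition of $\lambda^*$ by $H_g$ shows that $\lambda(m,g)\ge\lambda^*(m,g)$.
\end{enumerate}
\end{remark}

\begin{theorem}\label{general}
Let $k,n\ge1$.
\begin{enumerate}
\item Every $D\in\G_n(k,1)$ satisfies
\[
\eta(D)\le\left(\frac{\det M^TM}{p^k}\cdot\frac{\det N^TN}{q^k}\right)^{1/2}\frac{c_d(n)}{c_d(\nu)}\le\frac{c_d(n)}{c_d(\nu)} .
\]
\item If $a,b\ge1$ and $a+b=n$, there is $D\in\G_n(k,1)$ with $p=k+a$, $q=k+b$ and
\[
\eta(D)\ge\lambda(p,a)\,\lambda(q,b)\,\frac{\Theta_n}{n^{n/2}}\cdot\frac{c_d(n)}{c_d(\nu)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Multiplying on the left by orthogonal matrices, bring $[M\ A]$ and $[N\ B]$ to the forms
\[
\begin{bmatrix}M_0&*\\0&U\end{bmatrix},\qquad\begin{bmatrix}N_0&*\\0&V\end{bmatrix},
\]
where $M_0,N_0$ have order $k$, $U$ is $a\times n$ and $V$ is $b\times n$. Then
\[
(\det X)^2=\det(M^TM)\det(N^TN)\left(\det\begin{bmatrix}U\\V\end{bmatrix}\right)^2 .
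\]
We have $\|U\|^2\le np$ and $\|V\|^2\le nq$. By Hadamard's inequality for rows and the AM--GM inequality, the last factor is at most $(np/a)^a(nq/b)^b$, where a power with exponent $0$ is $1$. Now use \eqref{X} and \eqref{ident}. The second inequality follows from $\det M^TM\le p^k$ and $\det N^TN\le q^k$.

(2) Let $[M\ Z_1]$ and $[N\ Z_2]$ attain $\lambda(p,a)$ and $\lambda(q,b)$. Let $Y$ be a sign matrix of order $n$ with $|\det Y|=\Theta_n$. Let $Y_1$ consist of its first $a$ rows and $Y_2$ of the others. With $A=Z_1Y_1$ and $B=Z_2Y_2$ we get
\[
X=\begin{bmatrix}M&0&Z_1&0\\0&N&0&Z_2\end{bmatrix}\begin{bmatrix}I_{2k}&0\\0&Y\end{bmatrix}.
\]
Hence $|\det X|=|\det[M\ Z_1]|\,|\det[N\ Z_2]|\,\Theta_n$. Apply Remark \ref{basic}(1) and \eqref{ident}.
\end{proof}

\subsection{Nearly orthogonal matrices with a selector block}

When $n$ is a Hadamard order, the two parts of Theorem \ref{general} agree asymptotically if $\lambda(p,a)$ and $\lambda(q,b)$ tend to $1$. We shall need this with $p-q=4$. Then one of the two orders is $4$ modulo $8$, and the Kronecker product of Remark \ref{sel}(2) is not available. We use three known results.
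\begin{itemize}
\item For a prime $\ell\equiv3\pmod4$ there is a skew-symmetric matrix $S$ of order $\ell+1$, with off-diagonal entries $\pm1$, such that $SS^T=\ell I$ (Paley \cite{Paley}).
\item Every reduced residue class modulo $Q$ contains a prime of size $O(Q^{5.5})$, with an absolute implied constant (Heath-Brown \cite{HB}).
\item For all large $i$, every positive multiple of $2^i$ not exceeding $2^{128i}$ is a Hadamard order (Young \cite[Lemma 2]{Young}, with $m=2^{128i}$ there). Under the Hadamard conjecture this result is not needed.
\end{itemize}
The matrix in the next proof comes from Williamson's construction of Hadamard matrices of order $w(w-1)$ \cite{Will}. We use it with two ingredients of slightly different orders.

\begin{lemma}\label{seed}
Let $g$ be a positive multiple of $4$ such that $g$ and $g+4$ are Hadamard orders. There is a sequence of multiples $m$ of $4$, tending to infinity, along which $\lambda(m,g+4)=1$ and $\lambda(m-4,g)\to1$.
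\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the odd parts of $g$ and $g+4$. They are coprime. For large $j$, Heath-Brown's theorem gives a prime $\ell$ with
\[
\ell\equiv3+2^{3j}\pmod{2^{3j+1}},\qquad \ell\equiv1\pmod\beta,\qquad 2^{3j}<\ell\le2^{17j}.
\]
Put $w=\ell+1$. Choose $u$ with
\[
u\equiv0\pmod{2^j\alpha},\qquad u\equiv-1\pmod\beta,\qquad 0\le\delta:=u-w<2^j\alpha\beta .
\]
Put $r=u-1$ and $m=wr+4$. Modulo $2^j$ we have $wr\equiv4\cdot(-1)$, and modulo $\beta$ we have $wr\equiv2\cdot(-2)$. So $2^j\beta$ divides $m$. For large $j$, the integers $u/g$ and $m/(g+4)$ are multiples of $2^{\lfloor j/2\rfloor}$ and are at most $2^{35j}$. They are therefore Hadamard orders. In particular $\lambda(m,g+4)=1$.

Delete the first row and column of $H_g\otimes H_{u/g}$ and call the result $K$. Then $KK^T=uI_r-J$ and $KJ=JK^T=-J$. With Paley's matrix $S$ of order $w$, form the sign matrix
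\[
W=S\otimes K+I_w\otimes J
\]
of order $wr=m-4$. Since $S+S^T=0$, the mixed terms in $WW^T$ cancel, and
\[
WW^T=(w-1)I_w\otimes(uI_r-J)+rI_w\otimes J=wr\,I+\delta\,I_w\otimes(J-I_r).
\]
Write the eigenvalues of $WW^T$ as $wr(1+x_i)$. Then $\sum x_i=0$ and $\sum x_i^2\le\delta^2/w=O(2^{-j})$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, it follows that $\eta(W)\to1$.

Let $h$ be the second column of $H_{u/g}$. The columns $H_g\otimes h$ leave $g$ columns of $K$ in which every row is, up to sign, a row of $H_g$. The same is true of the corresponding columns of $J$, because $H_g$ has a row of ones. So the first block column of $W$ contains a matrix $ZH_g$ with $Z$ a selector. Remark \ref{sel}(1) gives $\lambda(m-4,g)\ge\eta(W)$.
\end{proof}

We now pass from this sparse sequence to an arithmetic progression, and then to all large multiples of $4$. For positive numbers $x_1,\dots,x_t$ with mean $\bar x$, the inequalities $1-1/y\le\log y\le y-1$ give
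\begin{equation}\label{ent}
1\le\prod_i\left(\frac{x_i}{\bar x}\right)^{x_i}\le\exp\left(\frac1{\bar x}\sum_i(x_i-\bar x)^2\right).
\end{equation}
The first step uses a Kronecker product whose second factor varies with the block row, as in the construction of Di\c{t}\u{a} \cite{Dita}.

\begin{lemma}\label{prog}
Assume the Hadamard conjecture. Let $g$ be a positive multiple of $4$ and let $\varepsilon>0$. There is a positive integer $L$ such that every sufficiently large multiple $m$ of $L$ satisfies
\[
\lambda^*(m,g)\ge1-\varepsilon\qquad\text{and}\qquad\lambda^*(m-4,g)\ge1-\varepsilon .
\]
\end{lemma}

\begin{proof}
Let $0<\zeta<1/4$, to be fixed at the end. Choose a positive multiple $f$ of $4$ with $e^{-8/f}\ge1-\zeta$. By Lemma \ref{seed}, choose $m_0$ with
\[
\lambda(m_0,f+4)=1,\qquad\lambda(m_0-4,f)\ge1-\zeta,\qquad (f+4)/m_0<\zeta .
\]
Put $k_0=m_0-f-4$ and $L=4gm_0$. Let $m=tm_0$ with $4g\mid t$, and let $h_1,\dots,h_t$ be the rows of $H=H_g\otimes H_{t/g}$. There is a set $\mathcal C$ of $g$ columns of $H$ forming $ZH_g$, and a set $\mathcal R$ of $g$ rows forming $H_g\tilde Z^T$, with $Z,\tilde Z$ selectors.

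To reach the order $m'=m$, put $g_i=f+4$ for all $i\le t$. To reach the order $m'=m-4$, change one $g_i$ with $i\notin\mathcal R$ to $f$. Put $m_i=k_0+g_i$ and $s=\sum g_i$, so that $\sum m_i=m'$. Let $[M_i\ Z_i]$ attain $\lambda(m_i,g_i)$, using the same matrix whenever $g_i=f+4$. Cut $H_s$ into blocks $Y_i$ of $g_i$ rows, and form the ternary matrix
\[
W=\begin{bmatrix}h_1\otimes M_1&Z_1Y_1\\ \vdots&\vdots\\ h_t\otimes M_t&Z_tY_t\end{bmatrix}
=\Big[\textstyle\bigoplus_iM_i\ \ \bigoplus_iZ_i\Big]\begin{bmatrix}H\otimes I_{k_0}&0\\0&H_s\end{bmatrix}.
\]
Then $|\det W|=t^{tk_0/2}s^{s/2}\prod_i|\det[M_i\ Z_i]|$. By \eqref{ent},
\[
\eta(W)=\prod_i\lambda(m_i,g_i)\prod_i\left(\frac{tm_i}{m'}\right)^{m_i/2}\prod_i\left(\frac{s}{tg_i}\right)^{g_i/2}\ge(1-\zeta)e^{-8/f}\ge(1-\zeta)^2>\frac12 .
\]

In the first $tk_0$ columns, the entry of $W$ in row $(i,x)$ and column $(l,y)$ is $H_{il}(M_i)_{xy}$. Mark the $g$ rows $(i,1)$ with $i\in\mathcal R$ and the $g$ columns $(l,1)$ with $l\in\mathcal C$. In the marked rows, replace by zero the entries that lie in the marked columns or in the last $s$ columns. Call the result $W-E$. Moving the marked rows and columns to the end puts $W-E$ in the form
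\[
\begin{bmatrix}C&Z'H_g\\H_g(Z'')^T&0\end{bmatrix}
\]
with selectors $Z',Z''$. Hence $\lambda^*(m',g)\ge\eta(W-E)$.

The matrix $E$ has rank at most $g$, and $\|E\|^2\le g(s+g)\le g\zeta m'$ for large $t$. Let $\sigma$ be the least singular value of $W$. Since $\|W\|^2\le (m')^2$, the AM--GM inequality gives
\[
(\det W)^2\le\sigma^2\left(\frac{(m')^2}{m'-1}\right)^{m'-1}\le e\,\sigma^2(m')^{m'-1}.
\]
Thus $\sigma^2\ge m'/(4e)$. So $W^{-1}E$ has at most $g$ non-zero eigenvalues, each of modulus at most $\sqrt{4eg\zeta}$. If $4eg\zeta<1$, we obtain
\[
\eta(W-E)\ge(1-\zeta)^2\big(1-\sqrt{4eg\zeta}\,\big)^g .
\]
This is at least $1-\varepsilon$ when $\zeta$ is small enough in terms of $g$ and $\varepsilon$.
\end{proof}

The second step joins four matrices of nearly equal orders. The central part of the array follows Craigen's method of weaving \cite{Craigen}. The borders absorb the differences between the four orders.

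\begin{theorem}\label{all}
Assume the Hadamard conjecture. For each fixed positive multiple $a$ of $4$, we have $\lambda(p,a)\to1$ as $p\to\infty$ through the multiples of $4$.
\end{theorem}

\begin{proof}
Fix $0<\varepsilon<1$. By Lemma \ref{prog} and Remark \ref{sel}(3), there is a positive multiple $g$ of $4$ such that
\[
\lambda(2g+4,a)\ge1-\varepsilon,\qquad\lambda(2g+8,a)\ge1-\varepsilon,\qquad e^{-8/g}\ge1-\varepsilon .
\]
Apply Lemma \ref{prog} again, to $g$ and to $g+4$. It gives a multiple $L$ of $4$ such that
\[
\lambda^*(r+g,g)\ge1-\varepsilon,\qquad\lambda^*(r+g+4,g+4)\ge1-\varepsilon
\]
for all large $r\equiv-g-4\pmod L$. These $r$ are multiples of $4$.

Let $p$ be a large multiple of $4$. Put $g_2=g+4$, and choose $g_1\in\{g,g+4\}$ so that $s=g_1+g_2\equiv p\pmod8$. Take the largest $r$ in the above class with $4r+s\le p$, and write
\[
p=4r+2\gamma+s .
\]
Then $4\mid\gamma$ and $0\le\gamma<2L$. Put $m_1=r+g_1$, $m_2=r+g_2$ and $m_3=m_4=r+\gamma$, so that $\sum m_i=p$. We use the following ingredients.
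\begin{itemize}
\item For $j=1,2$, let $P_j=\begin{bmatrix}C_j&Z_j\\ \tilde Z_j^T&0\end{bmatrix}$ attain $\lambda^*(m_j,g_j)$.
\item Write $H_{m_3}=\begin{bmatrix}K&U\\V&T\end{bmatrix}$ with $K$ of order $r$, and put $Q=\begin{bmatrix}K&U\\V&0\end{bmatrix}$. Multiplying $Q$ on the left by $H_{m_3}^{-1}=H_{m_3}^T/m_3$ gives $\eta(Q)=|\det(I_\gamma-T^TT/m_3)|$. Since $\gamma$ is bounded, $\eta(Q)\to1$.
\item Let $Y$ attain $\lambda(s,a)$. Cut it into blocks $Y_1,Y_2$ of $g_1$ and $g_2$ rows.
\item Cut $H_s$ into blocks $S_1,S_2$ of $g_1$ and $g_2$ columns, and put $E_j=S_j\tilde Z_j^T$.
\end{itemize}
Consider the matrix
\[
W=\begin{bmatrix}
C_1&C_1&K&-K&U&U&Z_1Y_1\\
C_1&C_1&-K&K&-U&-U&Z_1Y_1\\
K&-K&C_2&C_2&U&-U&Z_2Y_2\\
-K&K&C_2&C_2&-U&U&Z_2Y_2\\
V&-V&V&-V&0&0&0\\
-V&V&V&-V&0&0&0\\
E_1&E_1&E_2&E_2&0&0&0
\end{bmatrix}.
\]
It is ternary of order $p$. Its last $a$ columns form a selector, because those of $Y$ do.

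Replace each of the pairs $(1,2)$, $(3,4)$, $(5,6)$ of block rows by its half-sum and half-difference, and do the same with the block columns. This divides the absolute determinant by $2^{4r+2\gamma}=2^{p-s}$ and gives
\[
\begin{bmatrix}
C_1&0&0&0&0&0&Z_1Y_1\\
0&0&0&K&U&0&0\\
0&0&C_2&0&0&0&Z_2Y_2\\
0&K&0&0&0&U&0\\
0&0&0&V&0&0&0\\
0&V&0&0&0&0&0\\
E_1&0&E_2&0&0&0&0
\end{bmatrix}.
\]
Factor $Y$ out of the last block column and $H_s$ out of the last block row. Up to permutations of rows and columns, what remains is $P_1\oplus P_2\oplus Q\oplus Q$. Therefore
\[
|\det W|=2^{p-s}s^{s/2}\,|\det Y|\,|\det P_1|\,|\det P_2|\,(\det Q)^2 .
\]
Since $\lambda(p,a)\ge a^{a/2}\eta(W)$, this gives
\[
\lambda(p,a)\ge\lambda(s,a)\,\lambda^*(m_1,g_1)\,\lambda^*(m_2,g_2)\,\eta(Q)^2
\prod_{i=1}^4\left(\frac{4m_i}{p}\right)^{m_i/2}\prod_{j=1}^2\left(\frac{s}{2g_j}\right)^{g_j}.
\]
By \eqref{ent}, the first product is at least $1$ and the second is at least $e^{-8/g}$. So $\liminf\lambda(p,a)\ge(1-\varepsilon)^4$, and $\varepsilon$ was arbitrary.
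\end{proof}

\subsection{D-optimal designs in $\G_n(k,1)$ for $2k+n\equiv4\pmod8$}

In this case $\G_n(k,1)$ contains no Hadamard matrix when $k\ge3$. Orthogonality would force $p=q\equiv2\pmod4$ and $M^TM=pI$, but three sign vectors of such a length cannot be mutually orthogonal. The next theorem measures the resulting loss.

\begin{theorem}\label{main}
Fix an even $n\ge12$, and let $n_0$ be the largest integer with $n_0\le n$ and $n_0\equiv4\pmod8$. Let $k\to\infty$ through the values with $2k+n\equiv4\pmod8$.
\begin{enumerate}
\item We have $\limsup R(k,n)\le c_4(n)$. Designs in which $F_1$ is balanced satisfy the stronger bound $\eta(D)\le4e^{-2}+o(1)$.
\item If $n=n_0$ and $n$, $n/2-2$, $n/2+2$ are Hadamard orders, then
\[
\limsup R(k,n)=c_4(n).
\]
\item If the Hadamard conjecture holds, then $\liminf R(k,n)\ge c_4(n_0)$, and for all large $k$ every d-optimal design has $d=4$. In particular, $R(k,n)\to c_4(n)$ when $n=n_0$.
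\end{enumerate}
\end{theorem}

\begin{proof}
(1) Since $0\le p-k\le n$, we have $p/k\to1$. If $p$ is odd, the entries of $M^TM$ are odd, and \eqref{woj} gives
\[
\det M^TM\le(p-1)^{k-1}(p-1+k)=(2e^{-1}+o(1))\,p^k .
\]
If $p\equiv2\pmod4$, split the columns of $M$ into classes of sizes $k_1$ and $k_2$ according to the parity of their number of negative entries. Inner products within a class are $2$ modulo $4$. Fischer's inequality and \eqref{woj} give
\[
\det M^TM\le(p-2)^{k-2}(p-2+2k_1)(p-2+2k_2)\le(4e^{-2}+o(1))\,p^k .
\]
The same estimates hold for $N$. Also $c_d(\nu)\to1$ uniformly for $d\le n$.

Because $p+q\equiv4\pmod8$, we have $d\ge2$ if $p,q$ are odd, and $d\equiv4\pmod8$ if $p,q$ are multiples of $4$. Theorem \ref{general}(1) therefore yields
\begin{equation}\label{cases}
\eta(D)\le o(1)+\begin{cases}
4e^{-2}&\text{if }p\equiv q\equiv2\pmod4,\\
2e^{-1}c_2(n)&\text{if $p$ and $q$ are odd},\\
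c_{12}(n)&\text{if }p\equiv q\equiv0\pmod4\text{ and }d\ne4,\\
c_4(n)&\text{if }d=4.
\end{cases}
\end{equation}
Balanced designs belong to the first case.

We claim that the first three constants are smaller than $c_4(n_0)$. For the first, $4e^{-2}<0.55$, while $c_4(n_0)\ge c_4(12)=729/1024>0.71$. For the second, if $n\le18$ then \eqref{series} gives $2e^{-1}c_2(n)\le2e^{-19/18}<0.70$. If $n\ge20$, then $2e^{-1}<0.74<c_4(20)\le c_4(n_0)$. For the third, \eqref{series}, $n_0\ge12$ and $n\le3n_0/2$ give
\[
\log c_4(n_0)\ge-\frac4{n_0}\cdot\frac1{1-16/n_0^2}\ge-\frac{9}{2n_0}>-\frac{36}{n}\ge\log c_{12}(n).
\]
This proves the claim. Part (1) follows, since $c_4(n_0)\le c_4(n)$.

(2) Put $a=n/2+2$ and $b=n/2-2$. These are positive multiples of $4$. Take $m$ from Lemma \ref{seed} with $g=b$, and put $k=m-a$. Then $p=m$, $q=m-4$ and $\nu=2m-4\equiv4\pmod8$. Along this sequence, Theorem \ref{general}(2) gives $R(k,n)\ge c_4(n)-o(1)$.

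(3) Suppose first that $n=n_0$, so that $4\mid k$. Take $a$ and $b$ as in (2). Theorem \ref{all} gives $\lambda(k+a,a)\to1$ and $\lambda(k+b,b)\to1$. So $\liminf R(k,n)\ge c_4(n)$ by Theorem \ref{general}(2). For general $n$, Remark \ref{basic}(3) gives $R(k,n)\ge R(k+(n-n_0)/2,\,n_0)$. Finally, the claim shows that for large $k$ no design in the first three cases of \eqref{cases} is d-optimal.
\end{proof}

\begin{corollary}\label{free}
Assume the Hadamard conjecture. For every $\varepsilon>0$ there is $n_1$ such that $R(k,n)\ge1-\varepsilon$ for all $k\ge1$ and $n\ge n_1$ with $4\mid 2k+n$.
\end{corollary}

\begin{proof}
If $8\mid\nu$, then $R(k,n)=1$ by Remark \ref{double}. Otherwise fix $n_0\equiv4\pmod8$ with $n_0\ge12$ and $c_4(n_0)>1-\varepsilon$. For $n\ge n_0$ we have $R(k,n)\ge R((\nu-n_0)/2,\,n_0)$. By Theorem \ref{main}(3), the right side exceeds $1-\varepsilon$ once $\nu$ is large, and $\nu\ge n$.
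\end{proof}

\subsection{Algorithm for the construction of an element of $\G_n(k,1)$}

Let $n\equiv4\pmod8$ be a Hadamard order with $n\ge12$, and let $4\mid k$. The following steps give the asymptotically optimal designs of Theorem \ref{main}, parts (2) and (3).
\begin{itemize}
\item \textbf{Step 1}: Put $a=n/2+2$ and $b=n/2-2$. Construct $[M\ Z_1]$ of order $k+a$ and $[N\ Z_2]$ of order $k+b$, with selectors of $a$ and $b$ columns. Use Lemma \ref{seed} for the values of $k$ that it provides, or Theorem \ref{all} for any large $k$ under the Hadamard conjecture.
\item \textbf{Step 2}: Cut $H_n$ into blocks $Y_1,Y_2$ of $a$ and $b$ rows. Put $A=Z_1Y_1$ and $B=Z_2Y_2$.
\item \textbf{Step 3}: Remove the zeros and normalize the rows as in Remark \ref{basic}(1). Form the matrix \eqref{form}.
\end{itemize}

\subsection{An upper bound in $\G_n(k,1)$ for odd $n$}

If $n$ is odd, no row of $A$ is orthogonal to a row of $B$. When $k$ is a large enough fraction of $\nu$, this causes a loss that persists as $n$ grows.

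\begin{theorem}\label{odd}
Let $n$ be odd, $k\ge2$ and $D\in\G_n(k,1)$. Let $p$ denote the odd one of the two frequencies of $F_1$ and $q$ the even one, and put $\mu=\nu-1$. Then
\begin{equation}\label{oddbound}
(\det D)^2\le\mu^\nu\left(1+\frac q\mu\right)\left(1+\frac k{p-1}\right)\exp\left(\frac p{\mu+q}-\frac{2k}\mu\right).
\end{equation}
If $\nu\to\infty$ through odd values and $2k/\nu\to\kappa>0$, then
\begin{equation}\label{oddlimit}
\limsup\frac{\Delta(k,n)^2}{(2\nu-1)(\nu-1)^{\nu-1}}\le\frac34(1+\kappa)\,e^{1/3-\kappa}.
\end{equation}
The right side is less than $1$ for $\kappa>1/3$.
\end{theorem}

\begin{proof}
By Remark \ref{basic}(2) we may assume that $M$ has an odd number of rows. Then $p\ge3$ and $q\ge2$. Multiplying the first $2k$ columns of $X$ by $\sqrt2$ gives a matrix with absolute determinant $|\det D|$. Choose an orthogonal matrix $O$ of order $k+n=q+a$ such that
\[
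[\sqrt2N\ \ B]\,O=[T\ \ 0],\qquad[0\ \ A]\,O=[A_1\ \ A_2],
\]
where $T$ has order $q$ and $A_2$ has $a$ columns. Put $G=TT^T=2NN^T+BB^T$, and let $\theta$ be its largest eigenvalue. By Fischer's inequality,
\[
(\det D)^2=\det G\cdot\big(\det[\sqrt2M\ \ A_2]\big)^2\le\det G\cdot\det(2M^TM)\cdot\det(A_2^TA_2).
\]
All entries of $A_1T^T=AB^T$ are odd. Hence $\theta\|A_1\|^2\ge pq$, and so $\|A_2\|^2\le np-pq/\theta$. Using \eqref{woj} and the inequality $x\le\mu e^{x/\mu-1}$, we obtain
\begin{align*}
\det(2M^TM)&\le\Big(1+\frac k{p-1}\Big)(2p-2)^k\le\Big(1+\frac k{p-1}\Big)\mu^k\exp\Big(\frac{2k(p-1)}\mu-k\Big),\\
\det(A_2^TA_2)&\le\mu^a\exp\Big(\frac{np-pq/\theta}\mu-a\Big).
\end{align*}
Therefore
\[
(\det D)^2\le\mu^p\Big(1+\frac k{p-1}\Big)e^{(p-2k)/\mu}\cdot e^{-pq/(\mu\theta)}\det G .
\]
To prove \eqref{oddbound}, it remains to show that
\begin{equation}\label{last}
e^{-pq/(\mu\theta)}\det G\le e^{-pq/(\mu(\mu+q))}\,\mu^{q-1}(\mu+q).
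\end{equation}

The matrix $G$ has diagonal entries $\nu$ and odd off-diagonal entries. If $\theta\le\mu+q$, then \eqref{last} follows from \eqref{woj}. Otherwise, by the AM--GM inequality, the logarithm of the left side is at most $\varphi(\theta)$, where
\[
\varphi(x)=\log x+(q-1)\log\frac{q\nu-x}{q-1}-\frac{pq}{\mu x}.
\]
For $\mu+q\le x<q\nu$ we have $(q\nu-x)/(q-1)\le\mu$ and $x>p$. Hence
\[
\varphi'(x)\le\frac1x-\frac1\mu+\frac{pq}{\mu x^2}\le\frac q{\mu x}\Big(\frac px-1\Big)<0 .
\]
So $\varphi(\theta)\le\varphi(\mu+q)$, which is the logarithm of the right side of \eqref{last}.

For \eqref{oddlimit}, take d-optimal designs and a subsequence along which the upper limit is attained and $p/\nu$ converges. If $p/\nu\to1/2$, the result follows from \eqref{oddbound}. Otherwise, Hadamard's inequality for the columns of $X$ gives $\eta(D)^2\le(4pq/\nu^2)^k\to0$. Since the denominator in \eqref{oddlimit} is asymptotic to $2e^{-1}\nu^\nu$, the ratio then tends to $0$. Finally, the right side of \eqref{oddlimit} equals $1$ at $\kappa=1/3$ and is strictly decreasing for $\kappa>0$.
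\end{proof}

\section{Discussion about $\G_n(k,1)$: local and global maximal determinants}

In the terminology of \cite{DHS}, $\Delta(k,n)$ is the local maximal determinant and $\Theta_\nu$ is the global one. They coincide when $\nu$ is even and $\Theta_{\nu/2}$ attains Hadamard's or Barba's bound (Remark \ref{double}).

For $\nu\equiv4\pmod8$ they behave differently. Table \ref{tab} lists the percentages of Hadamard's bound given by Theorem \ref{main}. For the listed values of $n$, they are upper limits unconditionally and limits under the Hadamard conjecture. By \eqref{series}, $c_4(n)=1-4/n+O(n^{-2})$. Every design with $F_1$ balanced, including every design obtained by doubling, falls short of these values by a constant factor.

\begin{table}[ht]
\centering
\begin{tabular}{|l|ccccc|}
\hline
Number $n$ of extra main effects&12&20&28&36&100\\
\hline\hline
\% reached by d-optimal designs&71.19&81.76&86.65&89.46&96.08\\
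Upper bound in \% with $F_1$ balanced&54.14&54.14&54.14&54.14&54.14\\
\hline
\end{tabular}
\caption{Determinants in $\G_n(k,1)$ relative to $\nu^{\nu/2}$, as $k\to\infty$ with $4\mid k$}
\label{tab}
\end{table}

For odd $n$ there is no analogue of Corollary \ref{free}. Let $\nu$ run through Brouwer's orders, for which $\Theta_\nu$ equals Barba's bound, and let $n=o(k)$. Theorem \ref{odd} gives
\[
\limsup\frac{\Delta(k,n)}{\Theta_\nu}\le\sqrt{3/2}\;e^{-1/3}<0.878,
\]
even if $n\to\infty$.

\section{Concluding remarks}

With two or more extra main effects, the frequencies of the levels of $F_1$ become part of the optimization, and equal frequencies need not be best. Theorem \ref{two} makes the choice for $n=2$ in terms of the numbers $\Theta_m$. Under the Hadamard conjecture, Theorem \ref{main} makes it for each even $n\ge12$ and all large $k$ with $2k+n\equiv4\pmod8$.

We have not obtained a formula for $\Delta(k,n)$ valid for all $k$ when $n\ge3$. If $n\not\equiv4\pmod8$, Theorem \ref{main} only places the limit points of $R(k,n)$ between $c_4(n_0)$ and $c_4(n)$, which differ by $O(n^{-2})$; the lower estimate assumes the Hadamard conjecture. We also do not know whether \eqref{oddlimit} is sharp for $\kappa>1/3$.

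\end{document}
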